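\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{float}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumptions}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\fin}{\,\rule{1ex}{1.6ex}\,}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bs}{\mathbf s}
\newcommand{\bff}{\mathbf f}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\boldsymbol\gamma}
\DeclareMathOperator{\diag}{diag}

\title{Superlinearly convergent Anderson-type mixing of fixed depth for systems of nonlinear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies Anderson-type mixing with $m$ fixed test functionals, and introduces a stabilized version in which the history is dilated rather than truncated. The method needs one function evaluation per step and $O(m)$ vectors, is never restarted, and cannot break down. Let $\rho_Y$ be the largest among the essential spectral radius of the linearized iteration and the moduli of the eigenvalues having an eigenvector on which all the test functionals vanish. In any Banach space, if $\rho_Y<1$, the method converges from every point near a regular solution with R-factor at most $\rho_Y$. No contractivity, no symmetry, and no hypothesis on the iterates is required. The factor is exact for finite linear systems, which determines the best test functionals. After a generic diagonal scaling, depth one gives R-superlinear convergence for every regular system in $\R^p$, with any prescribed R-order below $(3/2)^{1/p}$. It also gives R-superlinear convergence for every regular fixed point problem in $\ell^2$ with compact derivative.
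\end{abstract}

\section{Introduction}
\label{sec:intro}

Many problems of scientific computing come with an iteration $\bs_{j+1}=G(\bs_j)$ whose map can be evaluated but whose derivative is not available. Near a fixed point $\bs^*$, this iteration is governed by the spectral radius of $G'(\bs^*)$ \cite{orte}, so that one bad eigenvalue is enough to make it slow or divergent. Anderson Acceleration (AA) \cite{ander} tries to remove the influence of such eigenvalues by combining the last $m+1$ iterates. The integer $m$ is its {\it depth}. With unlimited depth, AA is closely related to GMRES \cite{walker}, but in large problems $m$ has to be small. It is thus natural to ask how many bad eigenvalues a method of fixed depth can handle.

The known results are of two kinds. Those for fixed depth give linear convergence, usually under a contractivity or definiteness hypothesis. Toth and Kelley \cite{toth} treat contractions, assuming that the mixing coefficients remain bounded. Pollock and Rebholz \cite{pollock} give one-step estimates that also cover noncontractive maps. Wei, Bao, Liu and Yang \cite{wei} analyze restarted versions for definite Jacobians. Recently, Lerman and Zhang \cite{lerman} determined exactly when AA improves on the contraction factor of an affine map. For every $m$, they exhibit a normal matrix with only $m+1$ distinct eigenvalues for which depth $m$ brings no improvement in the worst case.

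The results of the second kind are stronger, but use more memory. The Recursive Projection Method \cite{shroff} stores a basis of the whole invariant subspace of the bad eigenvalues. In $\R^p$, superlinear convergence is known for methods keeping $p$ secant pairs or a $p\times p$ matrix \cite{orte,birgin,ye}. In particular, Gay \cite{gay} proved that Broyden's method has R-order at least $2^{1/(2p)}$. In a Hilbert space, Broyden's method remains superlinear under a compactness hypothesis \cite{griewank}, with a storage that grows at each step. Newton--Krylov methods can work with little memory, but they then rely on a restarted or short-recurrence inner solver, which may stagnate or break down on a nonsymmetric Jacobian.

\vskip 2mm

Our starting point is the work of Brezinski, Cipolla, Redivo-Zaglia and Saad \cite{source}, which continues \cite{brzs}. These authors embed AA into a family of {\it Anderson-Type Mixing} (ATM) methods, where the combined residual is made orthogonal to the columns of a {\it test matrix} $Y$. They point out that it is not known how $Y$ should be chosen \cite[Sect.~2.1.3]{source}, and they associate superlinear convergence with a depth that grows indefinitely. They also prove the local linear convergence of a stabilized AA, under a smallness condition which implies that the damped iteration is a local contraction.

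In this paper, we stabilize another member of their family, the one where $Y$ is kept fixed. We show that the resulting method removes the influence of {\it every} isolated eigenvalue outside the essential spectral radius whose eigenvectors are seen by $Y$. These eigenvalues may be arbitrarily large, and there may be infinitely many of them. The depth only has to match their geometric multiplicities, whatever their number. Since a generic diagonal scaling removes the multiplicities, depth one is enough for superlinear convergence on any nonsingular system in $\R^p$. The guaranteed R-order, obtained with $O(p)$ storage, exceeds Gay's bound for Broyden's method. To our knowledge, these are the first results of this kind for a mixing method of fixed depth. They concern the new method, in exact arithmetic, and make no claim about the classical AA.

Several ideas come from elsewhere. On linear problems, mixing with a fixed $Y$ is a form of the Induced Dimension Reduction (IDR) method \cite{idr}, which itself grew out of Sonneveld's experiments with a secant method \cite{sonneveld}. Dilating a space along one direction at each step, and then comparing a determinant with a norm, is in the spirit of Shor's methods \cite{shor}. The matrix products of Lemma~\ref{lem:growth} are of the type studied by Potapov \cite{potapov}. Lemma~\ref{lem:feedback} is classical in control theory \cite{hautus,kailath,triggiani}.

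\vskip 2mm

The paper is organized as follows.
\begin{itemize}
\item[--] In Section~\ref{sec:method}, we recall mixing with a fixed test matrix, and we define its dilated version.
\item[--] In Section~\ref{sec:conv}, we prove its local convergence. Theorem~\ref{th:const} gives a bound with explicit constants, Theorem~\ref{th:main} gives the factor $\rho_Y$ without any knowledge of the spectrum, and Theorem~\ref{th:order} gives the R-order.
\item[--] In Section~\ref{sec:choice}, we show that the factor is sharp, we determine the best test matrices, and we prove that depth one suffices after a diagonal scaling.
\item[--] In Section~\ref{sec:examples}, we apply these results to two classes of problems with outlying eigenvalues.
\end{itemize}

We end this introduction with some notation. The space $E$ is a real Banach space, $E^*$ is its dual, and $\langle\cdot,\cdot\rangle$ is the duality product. The coefficient spaces $\R^m$ and $\R^{m+1}$ carry the Euclidean norm. A list $U=[\bu_0,\ldots,\bu_m]$ of elements of $E$, called its columns, is viewed as an operator from $\R^{m+1}$ to $E$, and all operators carry the induced norm. Spectra and eigenvectors refer to the complexification, and $\rho(\cdot)$ is the spectral radius. The {\it R-factor} of a sequence is $\limsup\|\bs_n-\bs^*\|^{1/n}$. The convergence is {\it R-superlinear} if this number is zero. The {\it R-order} is at least $\tau>1$ if $\|\bs_n-\bs^*\|\le C\exp(-c\tau^n)$ for some $C,c>0$.

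\section{Anderson-type mixing with a fixed test matrix}
\label{sec:method}

Let $B$ be a bounded invertible operator on $E$, the {\it mixing operator}, and set
\[
F(\bs)=B\,(G(\bs)-\bs).
\]
The usual mixing parameter $\beta$ corresponds to $B=\beta I$. We fix $m\ge1$ linearly independent functionals $\by_1,\ldots,\by_m\in E^*$. As in the matrix case, we write
\[
Y^T\bv=(\langle\by_1,\bv\rangle,\ldots,\langle\by_m,\bv\rangle)^T\in\R^m .
\]
We also fix $\bz_1,\ldots,\bz_m\in E$ such that $\langle\by_i,\bz_l\rangle=\delta_{il}$.

\subsection{The basic method}

The method named ATM-MMPE in \cite[Sect.~5]{source} forms an affine combination $\overline{\bs}_j$ of $\bs_{j-m},\ldots,\bs_j$, and the same combination $\overline{\bff}_j$ of the residuals $\bff_i=F(\bs_i)$. The coefficients and the next iterate are defined by
\begin{equation}\label{eq:atm}
Y^T\overline{\bff}_j=0,\qquad \bs_{j+1}=\overline{\bs}_j+\overline{\bff}_j .
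\end{equation}
If $F$ is affine with linear part $J$, then $\bff_{j+1}=(I+J)\overline{\bff}_j$. This is the IDR($m$) recurrence with a constant relaxation parameter, which generically terminates in about $p+p/m$ steps in $\R^p$ \cite{idr}.

However, \eqref{eq:atm} can fail arbitrarily close to the solution. For example, when $m=1$ and $\bs_1=\bs_0+\bff_0$, the first mixing step divides by $\langle\by_1,J\bff_0\rangle$, which vanishes on a hyperplane of starting points through $\bs^*$.

\subsection{The dilated method}

We modify \eqref{eq:atm} in three ways. First, the coefficients are normalized by their Euclidean norm instead of their sum. The history thus consists of combinations $U_j$ of points, the same combinations $V_j$ of residuals, and the vector $\bq_j\in\R^{m+1}$ of the sums of their coefficients. Second, the new information replaces the combination from which it was computed, instead of the oldest one, and it is multiplied by a {\it dilation} $R_j\ge1$. Third, $F$ is evaluated at a weighted running average of the points proposed by the mixing. This gives Algorithm~\ref{alg:datm}.

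\vskip 2mm

\begin{algorithm}[H]
\caption{Dilated Anderson-Type Mixing.}\label{alg:datm}
\DontPrintSemicolon
\KwIn{$\by_1,\ldots,\by_m$, $\bz_1,\ldots,\bz_m$, and $\bs_0\in E$ with $F(\bs_0)\ne0$.}
Compute $\bff_0=F(\bs_0)$, and set $h=\|\bff_0\|$, $w_0=1$, $\bq_0=(1,0,\ldots,0)^T$\;
Set $U_0=[\bs_0,h\bz_1,\ldots,h\bz_m]$\;
Compute $V_0=[\bff_0,F(\bs_0+h\bz_1)-\bff_0,\ldots,F(\bs_0+h\bz_m)-\bff_0]$\;
\For{$j=0,1,\ldots$}{
Choose a unit vector $\bg_j\in\R^{m+1}$ with $Y^TV_j\bg_j=0$ and $\bq_j^T\bg_j\ge0$\; \label{line:gamma}
Choose $R_j\ge1$, and set $P_j=\bg_j\bg_j^T$\;
Set $a_j=R_j\,\bq_j^T\bg_j$ and $\bu_j=R_j\,(U_j+V_j)\bg_j$\;
Set $w_{j+1}=w_j+a_j$ and $\bs_{j+1}=(w_j\bs_j+\bu_j)/w_{j+1}$\;
Compute $\bff_{j+1}=F(\bs_{j+1})$ and $\bv_j=w_{j+1}\bff_{j+1}-w_j\bff_j$\;
Set $\bq_{j+1}=(I-P_j)\bq_j+a_j\bg_j$\;
Set $U_{j+1}=U_j(I-P_j)+\bu_j\bg_j^T$ and $V_{j+1}=V_j(I-P_j)+\bv_j\bg_j^T$\;
}
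\end{algorithm}

\vskip 2mm

The matrix $Y^TV_j$ has size $m\times(m+1)$, so $\bg_j$ always exists. If it is not unique, any choice is allowed, and we call {\it run} any sequence so obtained. Since $w_{j+1}\ge1$, there is no breakdown. When $a_j>0$, the point $\bu_j/a_j$ is the one given by \eqref{eq:atm} for the current history, and $\bs_{j+1}$ lies on the segment joining it to $\bs_j$. Each step costs one evaluation of $F$ and $O(m)$ vector operations. Besides $Y$, only $2m+4$ vectors are passed from one step to the next.

We will use three rules for the dilations. Let $hN_j$ be the largest norm of a column of $V_0,\ldots,V_j$, so that $N_j\ge1$, and let $\ell_j=(j+1)^{1/3}$. The rules are
\begin{align}
R_j&=r &&\text{({\it constant}, with $r>1$)},\label{eq:ruleC}\\
\log R_j&=\max\{0,\ \ell_j-(\log N_j)/\ell_j\} &&\text{({\it adaptive})},\label{eq:ruleA}\\
\log R_j&=(\tau-1)\,\tau^j &&\text{({\it increasing}, with $\tau>1$)}.\label{eq:ruleI}
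\end{align}
The dilation may be thought of as the reduction of the error that is requested at each step. If the request is too ambitious, the history grows. The adaptive rule, which has no parameter, lowers the request when this happens.

\section{Local convergence}
\label{sec:conv}

Throughout, we make the following assumption. It is implied by Assumption~1 of \cite{source}, and it holds for every $B$ if it holds for one.

\begin{assumptions}\label{ass}
There exist $\bs^*\in E$, a bounded invertible operator $J$, and constants $L\ge0$ and $0<\varepsilon_0\le\infty$ such that
\[
\|F(\bs)-J(\bs-\bs^*)\|\le L\|\bs-\bs^*\|^2\qquad\text{whenever }\|\bs-\bs^*\|<\varepsilon_0 .
\]
\end{assumptions}

We set $M=I+J$. For $B=I$, this is $G'(\bs^*)$.

\subsection{The part of the spectrum that $Y$ does not see}

The {\it essential spectral radius} $\rho_e(M)$ is the infimum of the $\sigma>0$ such that the spectrum of $M$ in $|\lambda|>\sigma$ consists of finitely many eigenvalues of finite algebraic multiplicity. It is unchanged by compact perturbations \cite{nussbaum}. It is zero when $M$ is compact, and in particular when $E=\R^p$. We say that an eigenvalue $\lambda$ is {\it unseen} if $M\bv=\lambda\bv$ and $Y^T\bv=0$ for some $\bv\ne0$. With the convention $\sup\emptyset=0$, we define
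\begin{equation}\label{eq:rhoY}
\rho_Y=\max\big\{\rho_e(M),\ \sup\{|\lambda| : \lambda \text{ is an unseen eigenvalue of } M\}\big\}.
\end{equation}

In dimension $d<\infty$, the subspace $\bigcap_{k<d}\ker(Y^TM^k)$ is invariant under $M$ by the Cayley--Hamilton theorem. Hence it is trivial if and only if no eigenvalue is unseen. This is the {\it Hautus test} \cite{hautus}.

\begin{lemma}\label{lem:feedback}
Let $K$ range over the linear maps from $\R^m$ to $E$.
\begin{enumerate}
\item[(a)] If $\dim E<\infty$ and $\bigcap_{k<\nu}\ker(Y^TM^k)=\{0\}$, then $(M-KY^T)^\nu=0$ for some $K$.
\item[(b)] In general, $\rho_Y=\inf_K\rho(M-KY^T)$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:}
(a) This part does not use the independence of the $\by_i$. Let $\mathcal Y$ be their span, and define an increasing chain of subspaces of $E^*$ by
\[
\mathcal L_0=\{0\},\qquad \mathcal L_{k+1}=\{\phi\in E^*:\phi M\in\mathcal L_k+\mathcal Y\}.
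\]
If $\phi M^k\in\sum_{i<k}\mathcal YM^i$, then $\phi\in\mathcal L_k$. This is clear for $k=0$. If it is true for $k$, and $\phi M^{k+1}=\sum_{i\le k}\eta_iM^i$ with $\eta_i\in\mathcal Y$, then $\phi M-\eta_k\in\mathcal L_k$, so that it is true for $k+1$. By hypothesis $\sum_{i<\nu}\mathcal YM^i=E^*$, and thus $\mathcal L_\nu=E^*$.

Take a basis of $E^*$ adapted to the chain. For each basis element $\phi\in\mathcal L_{k+1}\setminus\mathcal L_k$, prescribe the row vector $\phi K$ so that $\phi M-\phi KY^T\in\mathcal L_k$. This defines $K$. We have $\mathcal L_{k+1}(M-KY^T)\subseteq\mathcal L_k$ for all $k$, which gives the result.

(b) An unseen eigenvalue of $M$ is an eigenvalue of $M-KY^T$, and $KY^T$ is compact. Thus $\rho(M-KY^T)\ge\rho_Y$. Conversely, let $\sigma>\rho_Y$. The spectrum in $|\lambda|>\sigma$ is finite and symmetric about the real axis. Its Riesz projection gives a real invariant decomposition $E=E_1\oplus E_2$, with $\dim E_1<\infty$ and $\rho(M|_{E_2})\le\sigma$. No eigenvalue of $M|_{E_1}$ is unseen. By the Hautus test and (a), there is $K:\R^m\to E_1$ such that $M-KY^T$ is nilpotent on $E_1$. This operator is block triangular, and its other diagonal block is $M|_{E_2}$. Hence its spectral radius is at most $\sigma$. \fin

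\vskip 2mm

The map $K$ is only a tool for the analysis. The algorithm never computes it.

\subsection{Estimates for the history}

Replacing $\bs_j$, $\bu_j$, $U_j$ by $\bs_j-\bs^*$, $\bu_j-a_j\bs^*$, $U_j-\bs^*\bq_j^T$ leaves the recurrences unchanged. {\it In the lemmas of this section and in all proofs, we therefore take $\bs^*=0$.} We also redefine $F(\bs)=J\bs$ for $\|\bs\|\ge\varepsilon_0$. Then every run is infinite, and $\omega(\bs)=F(\bs)-J\bs$ satisfies $\|\omega(\bs)\|\le L\|\bs\|^2$ on all of $E$. Lemma~\ref{lem:close} will show that the redefined values are never used. We set
\[
\Pi_n=R_0\cdots R_{n-1}\quad(\Pi_0=1),\qquad T_n=JU_n,\qquad D_n=V_n-T_n .
\]
The {\it defect} $D_n$ vanishes when $F$ is affine.

We only consider starting points such that $2L\|J^{-1}\|\,\|\bs_0\|\le1$. For them, we have $\|\bs_0\|\le2\|J^{-1}\|h$ and $h\le2\|J\|\,\|\bs_0\|$. Let $c_*=2\|J^{-1}\|+\sum_i\|\bz_i\|$. The points $\bs_0$ and $\bs_0+h\bz_i$ have norm at most $c_*h$, and
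\begin{equation}\label{eq:start}
\|U_0\|\le c_*h,\qquad \|D_0\|\le2\sqrt{m+1}\,Lc_*^2h^2 .
\end{equation}

The first lemma shows that the weights $w_n$ must grow like $\Pi_n$ unless the history becomes large. It takes the place of the usual assumptions of linear independence or of bounded coefficients.

\begin{lemma}\label{lem:volume}
For every run and every $n$,
\[
\Pi_n\,h^m\le w_n\,\|Y^T\|^m\,\|U_n\|^m\qquad\text{and}\qquad w_n\|\bs_n\|\le\sum_{j=0}^n\|U_j\| .
\]
\end{lemma}

\noindent{\bf Proof:}
Let $W_j$ be the square matrix of order $m+1$ whose first row is $\bq_j^T$ and whose other rows are those of $Y^TU_j$. Since $Y^TV_j\bg_j=0$, we have $Y^T\bu_j=R_jY^TU_j\bg_j$. Together with $a_j=R_j\bq_j^T\bg_j$, this gives
\[
W_{j+1}=W_j\,(I-P_j+R_jP_j).
\]
The last factor has determinant $R_j$, and $\det W_0=h^m$. Thus $\det W_n=\Pi_nh^m$. By Hadamard's inequality, $\det W_n\le\|\bq_n\|\,\|Y^TU_n\|^m$. Moreover $\|\bq_{j+1}\|\le\|\bq_j\|+a_j$, so $\|\bq_n\|\le w_n$. This proves the first inequality. The second one follows from $w_n\bs_n=\bs_0+\sum_{j<n}\bu_j$, because $\bs_0$ is a column of $U_0$ and $\bu_j=U_{j+1}\bg_j$. \fin

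\begin{lemma}\label{lem:loop}
Let $K$ be arbitrary, and $A=M-KY^T$. For every run,
\begin{align}
T_{j+1}&=T_j(I-P_j)+R_j\,A\,T_jP_j+R_j\,(A-I)D_jP_j, \label{eq:T}\\
\|D_n\|&\le\|D_0\|+2L\sum_{j=0}^nw_j\|\bs_j\|^2 .\label{eq:D}
\end{align}
\end{lemma}

\noindent{\bf Proof:}
We have $J(U_j+V_j)=MV_j-D_j$. Since $Y^TV_j\bg_j=0$, we also have $MV_j\bg_j=AV_j\bg_j$. Hence $J\bu_j=R_j(AT_j+(A-I)D_j)\bg_j$, which gives \eqref{eq:T}. Next, $\bu_j=w_{j+1}\bs_{j+1}-w_j\bs_j$, so that
\[
D_{j+1}=D_j(I-P_j)+\big(w_{j+1}\,\omega(\bs_{j+1})-w_j\,\omega(\bs_j)\big)\bg_j^T .
\]
Taking norms and summing gives \eqref{eq:D}. \fin

\vskip 2mm

We have no control on the projections $P_j$. The next estimates hold whatever they are.

\begin{lemma}\label{lem:growth}
Let $A=M-KY^T$ and $0\le i\le n$. Suppose that $\|D_j\|\le h$ for $i\le j<n$.
\begin{enumerate}
\item[(a)] Let $r\ge1$ and $\kappa=\sum_{k\ge0}r^k\|A^k\|<\infty$. If $R_j\le r$ for $i\le j<n$, then
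\[
\|T_n\|\le\kappa\,\big(\|T_i\|+2r(n-i)h\big).
\]
\item[(b)] If $i=0$, $A^\nu=0$, and $(R_j)$ is nondecreasing, then
\[
\|T_n\|\le C\,(n+1)^\nu\,(\|T_0\|+h)\,\Pi_n/\Pi_{\max(n-\nu,0)},
\]
where $C$ depends only on $A$ and $\nu$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:}
For $i\le j\le n$, define the matrices $\Theta_{j,k}$ by
\begin{equation}\label{eq:theta}
(I-P_j+tR_jP_j)\cdots(I-P_{n-1}+tR_{n-1}P_{n-1})=\sum_{k\ge0}t^k\,\Theta_{j,k},
\end{equation}
the empty product being $I$. By induction on $n$, \eqref{eq:T} gives
\begin{equation}\label{eq:duhamel}
T_n=\sum_{k\ge0}A^kT_i\,\Theta_{i,k}+\sum_{j=i}^{n-1}R_j\sum_{k\ge0}A^k(A-I)D_jP_j\,\Theta_{j+1,k}.
\end{equation}

(a) Each factor in \eqref{eq:theta} is a normal matrix, with eigenvalues $1$ and $tR_l$. For complex $t$ with $|t|=1/r$, the product thus has norm at most one. Cauchy's estimate gives $\|\Theta_{j,k}\|\le r^k$. We insert this bound into \eqref{eq:duhamel}, and we use
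\[
\sum_{k\ge0}r^{k+1}\|A^k(A-I)\|\le(1+r)\kappa\le2r\kappa .
\]

(b) Let $\xi_k(j)$ be the $k$th elementary symmetric function of $R_j,\ldots,R_{n-1}$. Expanding \eqref{eq:theta} gives $\|\Theta_{j,k}\|\le\xi_k(j)$. Moreover $\sum_{j<n}R_j\,\xi_k(j+1)=\xi_{k+1}(0)$. Only the terms with $k<\nu$ remain in \eqref{eq:duhamel}, so $\|T_n\|$ is at most a constant times $(\|T_0\|+h)\sum_{k\le\nu}\xi_k(0)$. For $k\le\nu$, the sum $\xi_k(0)$ has at most $(n+1)^\nu$ terms. Each of them is at most $\Pi_n/\Pi_{\max(n-\nu,0)}$, because $1\le R_0\le R_1\le\cdots$. \fin

\vskip 2mm

It remains to control the defects. Fix a rule for the dilations. Let $(b_n)$ be nondecreasing with $b_0\ge1$, and let $(\pi_n)$ be positive. We call $(b_n,\pi_n)$ an {\it envelope} if, for every run and every $n\ge0$,
\[
\|D_j\|\le h\ \text{ for all }j<n\qquad\Longrightarrow\qquad\|U_n\|\le b_nh\ \text{ and }\ \Pi_n\ge\pi_n .
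\]

\begin{lemma}\label{lem:close}
Let $(b_n,\pi_n)$ be an envelope.
\begin{enumerate}
\item[(a)] If $\|D_j\|\le h$ for all $j<n$, then
\begin{equation}\label{eq:error}
\|\bs_n\|\le\|Y^T\|^m\,(n+1)\,b_n^{m+1}\,h/\pi_n .
\end{equation}
\item[(b)] Suppose that $\Sigma=\sum_{n\ge0}(n+1)^2b_n^{m+2}/\pi_n<\infty$. Then there is $\delta>0$ such that, in every run with $\|\bs_0\|<\delta$, we have $\|D_n\|\le h$ for all $n$, and $F$ is evaluated only in the ball $\|\bs\|<\varepsilon_0$. If $F$ is affine on $E$, one can take $\delta=\infty$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:}
Suppose that $\|D_j\|\le h$ for all $j<n$, which is no restriction when $n=0$. For every $j\le n$, Lemma~\ref{lem:volume} gives
\[
w_j\|\bs_j\|\le(j+1)\,b_jh,\qquad 1/w_j\le\|Y^T\|^m\,b_j^m/\pi_j .
\]
This proves (a). With \eqref{eq:start} and \eqref{eq:D}, it also gives
\[
\|D_n\|\le2L\big(\sqrt{m+1}\,c_*^2+\|Y^T\|^m\,\Sigma\big)\,h^2 .
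\]
Since $h\le2\|J\|\delta$, the right-hand side is at most $h$ for a small $\delta$ that does not depend on $n$. By induction, $\|D_n\|\le h$ for all $n$. By (a), all the evaluation points have norm at most $\max\{c_*,\|Y^T\|^m\Sigma\}\,h$, which is less than $\varepsilon_0$ for small $\delta$. If $L=0$ and $\varepsilon_0=\infty$, no restriction on $\bs_0$ has been used. \fin

\subsection{Convergence theorems}

We begin with constant dilations. By Lemma~\ref{lem:feedback}(b), a map $K$ as in the following statement exists whenever $r\rho_Y<1$.

\begin{theorem}\label{th:const}
Let $r>1$, and suppose that $\kappa=\sum_{k\ge0}r^k\|(M-KY^T)^k\|$ is finite for some $K$. There is $\delta>0$ such that every run of Algorithm~\ref{alg:datm} with the rule \eqref{eq:ruleC} and $\|\bs_0-\bs^*\|<\delta$ satisfies
\[
\|\bs_n-\bs^*\|\le\|Y^T\|^m\,(c_1r\kappa)^{m+1}\,(n+1)^{m+2}\,r^{-n}\,\|F(\bs_0)\|\qquad\text{for all }n,
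\]
where $c_1=\max\{1,\|J^{-1}\|(c_*\|J\|+2)\}$. The radius $\delta$ depends only on $m$, $r$, $\kappa$, $L$, $\varepsilon_0$, and the norms of $J$, $J^{-1}$, $Y^T$ and the $\bz_i$.
\end{theorem}

\noindent{\bf Proof:}
By \eqref{eq:start} and Lemma~\ref{lem:growth}(a), the sequences $b_n=c_1r\kappa(n+1)$ and $\pi_n=r^n$ form an envelope. We have $\Sigma<\infty$, and Lemma~\ref{lem:close} applies. \fin

\vskip 2mm

The choice of $r$ requires an upper bound on $\rho_Y$. Our main result shows that the adaptive rule does asymptotically as well as all these choices at once.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold, and suppose that $\rho_Y<1$. Then there is $\delta>0$ with the following property. For every $\sigma>\rho_Y$, there is a constant $C_\sigma$ such that every run of Algorithm~\ref{alg:datm} with the adaptive rule \eqref{eq:ruleA} and $\|\bs_0-\bs^*\|<\delta$ satisfies
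\[
\|\bs_n-\bs^*\|\le C_\sigma\,\sigma^n\,\|\bs_0-\bs^*\|\qquad\text{for all }n .
\]
Thus the R-factor is at most $\rho_Y$, and the convergence is R-superlinear if $\rho_Y=0$. If $F$ is affine on $E$, this holds for every starting point.
\end{theorem}

\noindent{\bf Proof:}
Take any $r>1$ with $r\rho_Y<1$. By Lemma~\ref{lem:feedback}(b), there is $K$ such that $A=M-KY^T$ satisfies $\rho(A)<1/r$. Then $\kappa=\sum_kr^k\|A^k\|$ is finite. Below, $C\ge1$ denotes constants that may depend on $r$ and $K$, but not on $n$ or on the run.

Suppose that $\|D_j\|\le h$ for $j\le n$. For these $j$, we have $\|V_j\|\le\|T_j\|+h$ and $\|T_j\|\le(\sqrt{m+1}+1)N_jh$. By \eqref{eq:T},
\begin{equation}\label{eq:onestep}
\|T_{j+1}\|\le C\,R_jN_j\,h\qquad\text{for }j\le n .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\log N_n\le\ell_n^2-\ell_n\log r+\log\big(C(n+1)\big).
\end{equation}

If $R_j\le r$ for all $j<n$, we apply Lemma~\ref{lem:growth}(a) from the index $0$ to each index $l\le n$, and we get $N_n\le C(n+1)$. The claim follows, because $\ell^2-\ell\log r\ge-(\log r)^2/4$ for all real $\ell$.

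Otherwise, let $i$ be the largest index less than $n$ such that $R_i>r$. We apply Lemma~\ref{lem:growth}(a) from the index $i+1$ to each $l$ with $i<l\le n$, and we bound $T_{i+1}$ by \eqref{eq:onestep}. This gives $\|V_l\|\le C(n+1)R_iN_ih$, and hence
\[
N_n\le C(n+1)\,R_iN_i .
\]
Since $R_i>1$, the rule \eqref{eq:ruleA} gives $\log N_i=\ell_i^2-\ell_i\log R_i$. As $\ell_i\ge1$,
\[
\log(R_iN_i)=\ell_i^2-(\ell_i-1)\log R_i\le\ell_i^2-\ell_i\log r+\log r .
\]
As $N_i\ge1$, we also have $\ell_n\ge\ell_i\ge\log R_i>\log r$. The function $\ell^2-\ell\log r$ is increasing for $\ell\ge\log r$, so \eqref{eq:claim} holds in this case too.

We now insert \eqref{eq:claim} into \eqref{eq:ruleA} and \eqref{eq:onestep}. Using $\log R_n\le\ell_n\le\ell_n^2$, we obtain
\[
\log R_n\ge\log r-\frac{\log(C(n+1))}{(n+1)^{1/3}},\qquad
\|T_{n+1}\|\le C(n+1)\exp\big(2(n+1)^{2/3}\big)\,h .
\]
These inequalities only use the defects $D_0,\ldots,D_n$. Summing the first one over the indices, and using \eqref{eq:start} for $U_0$, we see that
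\begin{equation}\label{eq:env}
b_n=\exp(g_n),\qquad\pi_n=r^n\exp(-g_n),\qquad\text{with }\ g_n=C(n+1)^{2/3}\log(n+2),
\end{equation}
is an envelope. Since $g_n=o(n)$ and $r>1$, we have $\Sigma<\infty$.

We apply Lemma~\ref{lem:close}(b) for one value of $r$. It provides $\delta$ such that $\|D_n\|\le h$ for all $n$ whenever $\|\bs_0\|<\delta$. But the algorithm does not depend on $r$, and \eqref{eq:env} is an envelope for every $r>1$ with $r\rho_Y<1$, each with its own constant. Therefore \eqref{eq:error} holds for all these $r$, with the same $\delta$. Choosing $r>1/\sigma$, and using $h\le2\|J\|\,\|\bs_0\|$, we obtain the result. \fin

\vskip 2mm

When $M-KY^T$ can be made nilpotent, the dilations may grow much faster.

\begin{theorem}\label{th:order}
Suppose that $(M-KY^T)^\nu=0$ for some $K$ and some $\nu\ge1$, and let
\[
1<\tau<\Big(\frac{m+2}{m+1}\Big)^{1/\nu}.
\]
There are $\delta>0$ and $C$ such that every run of Algorithm~\ref{alg:datm} with the rule \eqref{eq:ruleI} and $\|\bs_0-\bs^*\|<\delta$ satisfies
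\[
\|\bs_n-\bs^*\|\le C\exp\Big(-\frac{\tau^n}{m+2}\Big)\,\|\bs_0-\bs^*\|\qquad\text{for all }n .
\]
In particular, the R-order is at least $\tau$.
\end{theorem}

\noindent{\bf Proof:}
Set $\theta=1-\tau^{-\nu}$. The condition on $\tau$ means that $(m+2)\theta<1$. We have $\Pi_n=\exp(\tau^n-1)$, so that $\Pi_n/\Pi_{\max(n-\nu,0)}\le\exp(\theta\tau^n)$. By Lemma~\ref{lem:growth}(b), the sequences
\[
b_n=C(n+1)^\nu\exp(\theta\tau^n),\qquad \pi_n=\exp(\tau^n-1)
\]
form an envelope, and $\Sigma<\infty$. Lemma~\ref{lem:close} bounds $\|\bs_n\|/h$ by a polynomial in $n$ times $\exp(((m+1)\theta-1)\tau^n)$. Finally, $(m+1)\theta-1<-1/(m+2)$. \fin

\section{The choice of the test matrix and of the mixing operator}
\label{sec:choice}

\subsection{The best test matrices}

We first show that the unseen eigenvalues do limit the speed of the method, and we minimize $\rho_Y$. We assume that $m\le\dim E$, and we set
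\[
\rho^{(m)}=\max\big\{\rho_e(M),\ \sup\{|\lambda|:\dim\ker(M-\lambda I)>m\}\big\}.
\]

\begin{theorem}\label{th:best}
\begin{enumerate}
\item[(a)] Let $F$ be affine, and let $\lambda$ be an unseen eigenvalue. For any rule giving dilations $R_j\ge1$, there are runs starting arbitrarily close to $\bs^*$ whose R-factor is at least $|\lambda|$.
\item[(b)] We have $\rho_Y\ge\rho^{(m)}$ for every $Y$. Equality holds on a dense $G_\delta$ subset of $(E^*)^m$, and for almost every $Y$ when $E=\R^p$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof:}
(a) We may assume that $\lambda\ne0$. Take an eigenvector annihilated by $Y^T$. Its real and imaginary parts span an invariant subspace contained in $\ker Y^T$, on which $M$ is similar to $|\lambda|$ times an orthogonal map. Let $\bs_0\ne0$ belong to this subspace. By induction, the choice $\bg_j=(1,0,\ldots,0)^T$ is allowed at every step, and the first columns of $\bq_j^T$, $U_j$, $V_j$ are
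\[
\Pi_j,\qquad\Pi_jM^j\bs_0,\qquad\Pi_jJM^j\bs_0 .
\]
(This choice is the only one if $Y^TJ[\bz_1,\ldots,\bz_m]$ is nonsingular.) Hence $w_n\bs_n-w_{n-1}\bs_{n-1}=\Pi_nM^n\bs_0$, and $w_{n-1}\le w_n=\sum_{j\le n}\Pi_j\le(n+1)\Pi_n$. It follows that
\[
\|M^n\bs_0\|\le(n+1)\big(\|\bs_n\|+\|\bs_{n-1}\|\big),
\]
while $\|M^n\bs_0\|^{1/n}$ tends to $|\lambda|$.

(b) The map $Y^T$ cannot be injective on a space of dimension greater than $m$, which gives the inequality. There are at most countably many eigenvalues with $|\lambda|>\rho^{(m)}$. For each of them, take a basis $\bv_1,\ldots,\bv_k$ of the eigenspace, so that $k\le m$. The determinant $\det(\langle\by_i,\bv_l\rangle)_{i,l\le k}$ is a continuous multilinear function of $\by_1,\ldots,\by_k$. It is nonzero for some complex functionals and thus, by multilinearity, for some real ones. Its zero set is therefore closed and nowhere dense, and it has measure zero when $E=\R^p$. The same is true of the set of linearly dependent $m$-tuples. Outside these countably many sets we have $\rho_Y=\rho^{(m)}$, and Baire's theorem concludes the proof. \fin

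\vskip 2mm

For a linear system in $\R^p$, Theorems~\ref{th:main} and~\ref{th:best} give a complete description. The adaptive method converges R-linearly in all runs if and only if $\rho_Y<1$. Its worst R-factor is then exactly $\rho_Y$, and almost every test matrix is optimal. In any Banach space, if $M$ is compact and its nonzero eigenvalues have geometric multiplicity at most $m$, a generic $Y$ gives R-superlinear convergence.

\begin{rem}
In general, the term $\rho_e(M)$ in \eqref{eq:rhoY} cannot be lowered, even with unlimited depth. This follows from a standard argument on supports. On $\ell^2$, let $G(s_1,s_2,\ldots)=(1,\sigma s_1,\sigma s_2,\ldots)$, with $0<\sigma<1$ and $B=I$. Then $\rho_Y=\rho_e(M)=\sigma$ and $\bs^*=(1,\sigma,\sigma^2,\ldots)$. Consider any method that starts from vectors supported on the first $n_0$ coordinates, and builds new vectors by linear combinations and evaluations of $G$. After $n$ evaluations, its vectors are supported on the first $n_0+n$ coordinates. Its error is thus at least $\sigma^{n_0+n}$.
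\end{rem}

\subsection{Superlinear convergence at depth one}

For compact $M$, the only remaining obstacle is a geometric multiplicity larger than $m$. We remove it by taking a diagonal mixing operator, which costs one more stored vector. In finite dimension, this is related to the theorem of Choi, Huang, Li and Sze \cite{choi}, according to which every invertible matrix has a diagonal scaling with distinct eigenvalues. We use a direct argument, which also works in $\ell^2$.

\begin{lemma}\label{lem:null}
Let $\Omega\subseteq\C\setminus\{1\}$ be open and connected. Let $S:\Omega\to\C^{N\times N}$ and $\boldsymbol\eta:\Omega\to\C^N$ be holomorphic, and suppose that no entry of $\boldsymbol\eta$ vanishes identically. Then, for almost every $\bx\in\C^N$, the system
\begin{equation}\label{eq:pencil}
S(t)\bv=(t-1)\diag(\bx)\bv,\qquad\boldsymbol\eta(t)^T\bv=0
\end{equation}
has no solution with $t\in\Omega$ and $\bv\ne0$.
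\end{lemma}

\noindent{\bf Proof:}
Fix the set $\mathcal I$ of the indices of the nonzero entries of $\bv$, and normalize the first of these entries to one. The pairs $(t,\bv)$ then range over a connected open subset of $\C^{|\mathcal I|}$. On this set, the holomorphic function $\boldsymbol\eta(t)^T\bv$ is not identically zero, so its zero set has measure zero. The first equation gives
\[
x_i=\frac{(S(t)\bv)_i}{(t-1)v_i},\qquad i\in\mathcal I .
\]
Thus $(x_i)_{i\in\mathcal I}$ belongs to the image of a null set under a holomorphic map between spaces of the same dimension, which is a null set. There are only finitely many sets $\mathcal I$. \fin

\begin{theorem}\label{th:depthone}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] Let $E=\R^p$ and $1\le m\le p$. Consider the pairs $(B,Y)$ with $B$ diagonal. Outside a proper algebraic set of such pairs, which depends only on $G'(\bs^*)$, we have $\rho_Y=0$, and Theorem~\ref{th:order} applies with $\nu=\lceil p/m\rceil$.
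\item[(b)] Let $E=\ell^2$, and let $G'(\bs^*)$ be compact. Take $m=1$ and any $\by_1\in\ell^2$ without zero entries. Let $B=(I+\diag(\bx))^{-1}$, where $\bx$ lies in the open unit ball of the space $c_0$ of real null sequences. Then $\rho_Y=0$ for all $\bx$ in a dense $G_\delta$ subset of this ball.
\end{enumerate}
In both cases, Algorithm~\ref{alg:datm} with the adaptive rule converges R-superlinearly from every starting point close enough to $\bs^*$.
\end{theorem}

\noindent{\bf Proof:}
Write $H=G'(\bs^*)$, so that $M=I+B(H-I)$. For invertible $B$, the number $1$ is not an eigenvalue of $M$. For $B=(I+\diag(\bx))^{-1}$, we denote $M$ by $M_{\bx}$. The equation $M_{\bx}\bv=t\bv$ is equivalent to
\begin{equation}\label{eq:eig}
(H-tI)\bv=(t-1)\diag(\bx)\bv .
\end{equation}

(a) Let $\by=(1,\ldots,1)^T$. We apply Lemma~\ref{lem:null} with $\Omega=\C\setminus\{1\}$, $S(t)=H-tI$ and $\boldsymbol\eta=\by$. By the Hautus test, the rows $\by^TM^k$, $0\le k<p$, are independent for some complex diagonal $B$. Their determinant is a polynomial in the entries of $B$, so they are also independent for some real diagonal $B$. For this $B$, take $\by_i^T=\by^TM^{(i-1)\nu}$, $i=1,\ldots,m$. Since $m\nu\ge p$, the matrix obtained by stacking $Y^TM^k$, $0\le k<\nu$, has rank $p$.

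Hence one of the minors of order $p$ of this matrix is a nonzero polynomial in $(B,Y)$. We exclude its zeros, together with the pairs where $B$ is singular or $Y$ has rank less than $m$. For all the other pairs, Lemma~\ref{lem:feedback}(a) gives $K$ such that $(M-KY^T)^\nu=0$.

(b) The operator $M_{\bx}=B(H+\diag(\bx))$ is compact and depends continuously on $\bx$. For $\sigma>0$, let $O_\sigma$ be the set of the $\bx$ for which $\rho_Y<\sigma$. It is open, by Lemma~\ref{lem:feedback}(b) and the upper semicontinuity of the spectral radius. By Baire's theorem, it is enough to prove that each $O_\sigma$ is dense.

Fix $\bx^0$ in the ball. We split the vectors into their first $N$ coordinates and the remaining ones, $\bv=(\bv',\bv'')$, and we split $H$ accordingly. As $N\to\infty$, the norms of $H_{22}$ and $\diag((\bx^0)'')$ tend to zero. We can thus fix $N$ such that
\[
X(t)=H_{22}-tI-(t-1)\diag((\bx^0)'')
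\]
is invertible for $|t|>\sigma/2$, with $\|X(t)^{-1}\|\le2/|t|$. We keep $\bx''=(\bx^0)''$, and we let $\bx'$ vary in $\C^N$. The second block of \eqref{eq:eig} gives $\bv''=-X(t)^{-1}H_{21}\bv'$. An unseen eigenvalue with $|t|>\sigma/2$ therefore gives a solution $\bv'\ne0$ of \eqref{eq:pencil}, with $\bx'$ in place of $\bx$ and
\[
S(t)=H_{11}-tI-H_{12}X(t)^{-1}H_{21},\qquad
\boldsymbol\eta(t)^T=(\by_1')^T-(\by_1'')^TX(t)^{-1}H_{21}.
\]
As $t\to\infty$, the vector $\boldsymbol\eta(t)$ tends to $\by_1'$, so none of its entries vanishes identically. By Lemma~\ref{lem:null}, for almost every $\bx'\in\C^N$ there is no such eigenvalue.

It remains to find real points with a similar property. Choose $\sigma'\in(\sigma/2,\sigma)$ such that the circle $|t|=\sigma'$ avoids the spectrum of $M_{\bx^0}$. For $\bx'$ in a small complex ball around $(\bx^0)'$, the Riesz projection $Q_{\bx}$ of $M_{\bx}$ for the exterior of this circle is holomorphic and has a constant finite rank $d$. If $d=0$, then $\bx^0\in O_\sigma$. Otherwise, let $\bv_1,\ldots,\bv_d$ be a basis of the range of $Q_{\bx^0}$. If the ball is small enough, the $Q_{\bx}\bv_l$ form a basis of the range of $Q_{\bx}$. By the Hautus test, the holomorphic function
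\[
\bx'\longmapsto\det\big(\by_1^TM_{\bx}^{k-1}Q_{\bx}\bv_l\big)_{k,l=1}^d
\]
vanishes exactly when $M_{\bx}$ has an unseen eigenvalue with $|t|>\sigma'$. We have shown that this function is not identically zero. It is thus nonzero at real points arbitrarily close to $(\bx^0)'$, and these points give elements of $O_\sigma$.

The last assertion follows from Theorem~\ref{th:main}. \fin

\vskip 2mm

For $m=1$, part (a) and the rule \eqref{eq:ruleI} give any R-order below $(3/2)^{1/p}$, with $O(p)$ storage and $O(p)$ arithmetic operations per evaluation of $G$. Since $3/2>\sqrt2$, this exceeds the order $2^{1/(2p)}$ proved in \cite{gay} for Broyden's method, which stores a full matrix and starts from a good approximation of the Jacobian.

\section{Two classes of examples}
\label{sec:examples}

\subsection{A finite number of outlying eigenvalues}

We estimate the constant $\kappa$ of Theorem~\ref{th:const} in a model situation. Let $E$ be a Hilbert space, and let $M$ be self-adjoint, with $\|M\|\le\Lambda$ and $\Lambda\ge1$. Suppose that its spectrum outside $[-\sigma,\sigma]$ consists of $d\ge1$ simple eigenvalues $\lambda_i$, with unit eigenvectors $\bv_i$ and mutual distances at least $g\in(0,1]$. Let $m=1$, $\|\by_1\|=1$, $|\langle\by_1,\bv_i\rangle|\ge\eta>0$, and $1<r<1/\sigma$. With $\chi(t)=\prod_i(t-\lambda_i)$, take
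\[
K=\sum_{i=1}^d\frac{\lambda_i^d}{\chi'(\lambda_i)\,\langle\by_1,\bv_i\rangle}\,\bv_i,
\qquad\text{so that}\quad\|K\|\le\overline K=\frac{\sqrt d\,(\Lambda/g)^d}{\eta}.
\]
Let $M_1$ and $A_1$ be the restrictions of $M$ and $M-KY^T$ to the span of the $\bv_i$. By partial fractions, $1+Y^T(tI-M_1)^{-1}K=t^d/\chi(t)$. The characteristic polynomial of $A_1$ is thus $t^d$, and $A_1^d=0$. On the circle $|t|=2\Lambda$, the Sherman--Morrison formula gives $\|(tI-A_1)^{-1}\|\le2(3/2)^d\,\overline K/\Lambda$. By Cauchy's formula,
\[
\kappa_1=\sum_{k<d}r^k\|A_1^k\|\le4(3r\Lambda)^d\,\overline K .
\]
With $\kappa_2=1/(1-r\sigma)$, the block triangular form of $M-KY^T$ yields
\[
\kappa\le\kappa_1+\kappa_2+r\overline K\kappa_1\kappa_2\le\frac{12\,r\,d}{\eta^2(1-r\sigma)}\Big(\frac{3r\Lambda^3}{g^2}\Big)^d .
\]
For fixed $r$ and $\sigma$, the factor $\kappa^2$ in Theorem~\ref{th:const} therefore costs $O(d\log(2\Lambda/g)+\log(1/\eta))$ additional steps. The outlying eigenvalues cost no additional storage, and the dimension of $E$ does not appear.

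\subsection{An interval and infinitely many outlying eigenvalues}

The method can be applied on top of a two-step iteration, which reduces the essential spectral radius. Let $0<a<b$. Suppose that the spectrum of $J$ outside $[-b,-a]$ consists of isolated eigenvalues of finite algebraic multiplicity, and that $Y^T$ annihilates none of their eigenvectors. These eigenvalues may be complex or positive. Set
\[
\mu=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad\beta=\frac4{(\sqrt a+\sqrt b)^2},\qquad
\widetilde F(\bs,\bs')=\big(\beta F(\bs)+\mu^2(\bs-\bs'),\ \bs-\bs'\big).
\]
The map $\widetilde F$ satisfies Assumption~\ref{ass} on $E\times E$ at $(\bs^*,\bs^*)$. Let $\widetilde M=I+\widetilde F'(\bs^*,\bs^*)$, and let the $\by_i$ act on the first component. For $t\ne0$, the Schur complement of the second diagonal block of $tI-\widetilde M$ is
\[
\beta\,(\varphi(t)I-J),\qquad\text{where }\ \varphi(t)=(t+\mu^2/t-1-\mu^2)/\beta .
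\]
The function $\varphi$ maps $|t|>\mu$ conformally onto $\C\setminus[-b,-a]$. Every point $t$ of the spectrum of $\widetilde M$ in this region is thus isolated, and $tI-\widetilde M$ is Fredholm. Such a point is an eigenvalue of finite algebraic multiplicity \cite[Chap.~IV, \S5]{kato}. Its eigenvectors are the pairs $(t\bv,\bv)$ with $J\bv=\varphi(t)\bv$, so it is not unseen.

By Theorem~\ref{th:main}, the adaptive method applied to $\widetilde F$ converges locally with R-factor at most $\mu$, at the cost of one evaluation of $G$ per step. This is the factor of the Chebyshev iteration for the interval alone.

\section{Conclusions}

We have shown that an Anderson-type mixing of fixed depth can remove the influence of any number of isolated eigenvalues, stable or not. The proof rests on two consequences of keeping the test matrix fixed. A determinant built from the history grows exactly by the chosen dilations, even for nonlinear maps. At the same time, the history evolves as if $M$ were replaced by $M-KY^T$, for every $K$. Together, these facts give the factor $\rho_Y$, the optimal test matrices for the method, and superlinear convergence at depth one.

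For nonlinear maps the results are local. Their constants deteriorate when an eigenvector is only weakly seen, or when more than $m$ outlying eigenvalues are clustered. We have not studied rounding errors, and we report no numerical experiments. These questions, and the exact R-order attainable with a given depth, remain to be investigated.

\end{document}
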